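# Decoding a nonlocal mean field game by the Cauchy data around an unknown equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The costs of a mean field game (MFG) often depend on the whole distribution of the agents. We show that such costs can be decoded from the boundary. We consider MFGs with unit diffusion and Hamiltonian $\frac12|p|^2$ in a smooth bounded domain of $\mathbb R^n$, $n\ge2$. The running and terminal costs may depend on the density both locally and nonlocally. They are analytic in the density and in time, their first two nonlocal variations have at most weakly singular kernels, and they satisfy a mild growth condition at vacuum. We perturb an unknown stable equilibrium with positive density and time-analytic boundary values, such as a stationary state. The resulting Cauchy data, taken on the whole boundary during an arbitrarily short time interval, determine the equilibrium, the initial density, and both costs at every density bounded away from zero and infinity. This holds although unique continuation and Runge approximation can fail for the linearized system. When the running cost is a known local term plus an unknown nonlocal term, the linearizations of order at most $2k+1$ determine the first $k$ derivatives of both costs at the equilibrium, and order $2k$ does not suffice in general.

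## 1 Introduction

### 1.1 Mathematical Setup

Mean field games, introduced by Lasry and Lions [18] and by Huang, Malhamé and Caines [11], describe Nash equilibria of a continuum of agents who respond to each other only through their distribution. In many models an agent feels more than the density at its own position. It pays a price set by the whole market, or it interacts with agents at a distance. The costs are then functionals of the entire density. This paper asks whether such a game can be decoded when only the boundary of the state domain is accessible.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary $\Sigma$ and outer normal $\nu$, and let $Q=\Omega\times(0,T)$. We consider

$$
\begin{cases}
-\partial_t v-\Delta v+\frac12|\nabla v|^2=F(x,t,m(t))&\text{in }Q,\\
\partial_t m-\Delta m-\nabla\cdot(m\nabla v)=0&\text{in }Q,\\
(v,m)=b+g&\text{on }\Sigma\times(0,T),\\
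v(T)=G(x,m(T)),\quad m(0)=\mu&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $v$ is the value function and $m(t)=m(\cdot,t)$ is the density of the agents. The running cost $F$, the terminal cost $G$ and the initial density $\mu$ are unknown. Agents may cross $\Sigma$, so the total mass is not normalized.

The boundary values $b$ are fixed. For $g=0$ the game is in an equilibrium $(v_0,m_0)$, which is unknown in the interior. The main example is a stationary state, where $m_0=m_0(x)$ and $v_0=\bar v(x)-\lambda t$. We fix a nonempty open interval $I\Subset(0,T)$, apply a small perturbation $g$ supported in $\Sigma\times I$, and record the Cauchy data of the nearby equilibrium $(v_g,m_g)$:

$$
\mathcal C(g)=(v_g,m_g,\partial_\nu v_g,\partial_\nu m_g)\big|_{\Sigma\times I}.\tag{1.2}
$$

This experiment was proposed by Liu, Lo and Zhang [20], with measurements on the whole time interval. Their question, which also appears within Inverse Problem E of the survey [24], is whether

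$$
\mathcal C_1=\mathcal C_2\quad\text{implies}\quad(F_1,G_1)=(F_2,G_2).\tag{1.3}
$$

Our results have three aspects. Throughout, the costs belong to the analytic class of Definition 2.2, the equilibrium is stable and has positive density, and $b$ is analytic in time.

Firstly, we prove (1.3) for costs that mix local and nonlocal dependence on the density (Theorem 2.5). No monotonicity, symmetry, convolution structure or finite parametrization is assumed.

Secondly, the same theorem recovers the equilibrium and the initial density. The running cost need not vanish at the equilibrium, and none of its Taylor coefficients is assumed known.

Thirdly, we find how much of the nonlinear response is needed when the running cost is a known local term plus an unknown nonlocal term. The linearizations of order at most $2k+1$ determine the first $k$ derivatives of the costs, and order $2k$ does not suffice in general (Theorem 2.6). For example, an interaction kernel $K(x,y)$ is determined at third order, while two different monotone kernels can give the same data at first and second order.

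### 1.2 Technical Developments and Discussion

Inverse problems for MFGs are usually treated by linearization, following [13, 16]; see [21] and the survey [24]. The closest results from boundary data concern local costs.

- Ding, Liu and Zheng [8] treat a stationary system with full or partial data.
- In [20] the costs are local and satisfy $F(x,m_0)=0$. Theorem 2.6 there concerns the stationary system for $n\ge3$. The time-dependent Theorem 2.9 assumes that the two games share the state and the first derivative of $F$.
- Liu and Lo [19] consider an unknown stationary state together with a conformal factor in the Hamiltonian. Their costs are local, and $F$ and $\partial_mF$ vanish at $m_0$.

For the Hamiltonian in (1.1) and a time-independent state, the condition $F(x,m_0)=0$ makes $e^{-v_0/2}$ and $m_0e^{v_0/2}$ harmonic. The state is then fixed by its boundary values. Without this condition $m_0$ can be any smooth positive function (Remark 2.7).

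For nonlocal costs, Liu and Zhang [22, Theorem 2.2] recover the smooth kernel of a linear cost by linearizing at the empty state. They prescribe the initial density and observe $v(\cdot,0)$ throughout $\Omega$, so they need access to the interior. Recovery of an interaction from boundary data is studied numerically in [6]. For dispersive equations, Hartree-type kernels are recovered from small-data scattering in [5]. We know of no earlier uniqueness theorem for a general nonlocal cost from lateral data around an unknown nonempty state.

The difficulty is that the linearized system is then itself nonlocal. An integral term carries an exponentially growing solution from where it is large to where it is small, which defeats the usual complex geometric optics construction. Integral terms can also destroy unique continuation; see [3] for the heat equation. Theorem 2.1 shows that this happens even for monotone MFGs. We use two ideas instead.

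The first is to probe in complex time. A polynomial in $t$ can be almost zero on the real axis while it approximates a prescribed function on a vertical segment. Along that segment the MFG system becomes a Schrödinger system. A fast wave packet sees the local coefficients of this system and, in the limit, does not see the integral terms. This recovers the perturbed equilibria in the interior.

The second is to apply the same probe to the adjoint system. Suppose that an analytic functional vanishes on all attained densities. Its derivative produces, for every $g$, an adjoint solution with zero Cauchy data. A single such solution can be nonzero, but we show that an analytic family of them must vanish. Each use of this argument costs two orders in $g$, which explains the number $2k+1$.

Several ingredients are classical:

- the Hopf–Cole form of quadratic MFGs [10];
- Angenent's parameter trick for analyticity in time [1];
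- the recovery of X-ray transforms by fast Schrödinger waves [9, 2];
- the link between heat and Schrödinger data, known for linear local equations with time-independent coefficients [14].

The use of the structure of a nonlinearity to determine an unknown background is in the spirit of [15]. The use of higher order terms to reach directions missed by the linearization is in the spirit of [7].

We keep the diffusion and the Hamiltonian fixed, use the whole boundary, and require analyticity in time. In these respects our results do not contain those of [8, 19, 20].

Section 2 states the main results, and Section 3 treats the forward problem. Section 4 develops high order linearization in complex time. Sections 5 and 6 recover the equilibria and the costs.

## 2 Preliminaries

We write $L^q=L^q(\Omega)$ and $\langle\alpha,\beta\rangle=\int_\Omega\alpha\beta\,dx$. "Analytic" means real-analytic between Banach spaces.

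### 2.1 A preliminary result

We begin with the obstruction. Take $F(m)=K_F(m-1)$ and $G(m)=K_G(m-1)$, where $K_F,K_G$ are integral operators. Then $(0,1)$ is a stationary state, and the linearized system is

$$
\begin{cases}
-\partial_t\dot v-\Delta\dot v=K_F\rho,\qquad \partial_t\rho-\Delta\rho-\Delta\dot v=0&\text{in }Q,\\
\dot v(T)=K_G\rho(T),\qquad\rho(0)=0&\text{in }\Omega.
\end{cases}\tag{2.1}
$$

**Theorem 2.1.** *Let $0\ne\theta\in C_c^\infty(\Omega)$. There are symmetric nonnegative rank-one operators $K_F,K_G$, with kernels in $C_c^\infty(\Omega\times\Omega)$, such that every solution $(\dot v,\rho)\in C([0,T];L^2)^2$ of (2.1) satisfies*

$$\langle\theta,\rho(t)\rangle=0\qquad(0\le t\le T),$$

*whatever its boundary values. Moreover, the two differential equations in (2.1) have a nonzero solution that vanishes near $\Sigma\times[0,T]$.*

*Proof.* Put $k_F=\Delta^2\theta-\kappa\theta$ and $k_G=-\Delta\theta-\kappa\theta$. For large $\kappa>0$,

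$$\langle k_F,\Delta\theta\rangle=\kappa\|\nabla\theta\|^2-\|\nabla\Delta\theta\|^2>0,\qquad \langle k_G,\Delta\theta\rangle=\kappa\|\nabla\theta\|^2-\|\Delta\theta\|^2>0.$$

Let $K_F=k_F\otimes k_F/\langle k_F,\Delta\theta\rangle$, and define $K_G$ in the same way. Then $K_F\Delta\theta=k_F$ and $K_G\Delta\theta=k_G$. The equations say that

$$\partial_t\rho=\Delta(\rho+\dot v),\qquad\partial_t(\rho+\dot v)=\Delta\rho-K_F\rho .$$

Hence $y=\langle\theta,\rho\rangle$ satisfies $y'=\langle\Delta\theta,\rho+\dot v\rangle$ and

$$y''=\kappa y,\qquad y(0)=0,\qquad y'(T)=-\kappa y(T).$$

This forces $y=0$. For the last claim take $(\dot v,\rho)=e^{\sqrt\kappa t}(\sqrt\kappa\,\theta-\Delta\theta,\ \Delta\theta)$. ∎

### 2.2 Admissible class

Let $\mathcal D=\{m\in L^\infty:\operatorname{ess\,inf}m>0\}$ and $\mathcal D_M=\{m:M^{-1}\le m\le M\}$. Fix $\gamma\in[0,n)$. For $j=0,1,2$, let $\mathcal K_j$ be the Banach space of Borel functions $K(x,y_1,\dots,y_j)$, defined for $x,y_i\in\Omega$ with $y_i\ne x$, with the norm

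$$\sup\ |K(x,y_1,\dots,y_j)|\prod_i|x-y_i|^\gamma .$$

**Definition 2.2.** A running cost is *admissible* if

$$F(x,t,m)=f(x,t,m(x),m),$$

where the real function $f(x,t,z,m)$ on $\Omega\times[0,T]\times(0,\infty)\times\mathcal D$ has the following properties.

1. For $j=1,2$, the $j$-th derivative of $f$ in its last argument is given by integration against a kernel $\frac{\delta^jf}{\delta m^j}(x,t,z,m,y_1,\dots,y_j)$.
2. For each $M>1$ there is $\varepsilon>0$ such that $f$, $\frac{\delta f}{\delta m}$ and $\frac{\delta^2f}{\delta m^2}$ extend to the complex $\varepsilon$-neighborhood of $[0,T]\times[M^{-1},M]\times\mathcal D_M$ as bounded holomorphic maps of $(t,z,m)$, with values in the complexifications of $\mathcal K_0$, $\mathcal K_1$ and $\mathcal K_2$.
3. $zf(x,t,z,m)\to0$ as $z\to0^+$, for each $(x,t,m)$.

A terminal cost is admissible if it has the same form and does not depend on $t$.

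No regularity in $x$ is required. The class contains

$$F=\Phi\Big(x,t,m(x),\int K_1(x,y)m(y)\,dy,\dots,\int K_l(x,y)m(y)\,dy\Big)$$

whenever $K_i\in\mathcal K_1$ and $\Phi:[0,T]\times(0,\infty)\times\mathbb R^l\to\mathcal K_0$ is analytic and satisfies condition 3. This covers positive powers, logarithms, and Coulomb or discontinuous kernels. The class also contains all polynomial many-body interactions with bounded kernels.

Let $\mathfrak A$ be the Banach space of operators

$$A\rho=a\rho+\int_\Omega K(\cdot,y)\rho(y)\,dy,\qquad \|A\|=\|a\|_\infty+\operatorname{ess\,sup}|x-y|^\gamma|K(x,y)|.$$

We call $A_{\rm loc}=a$ the *local part* of $A$. The integral part is compact on $L^2$, by truncation near the diagonal and Schur's test. In particular, $A_{\rm loc}$ is determined by $A$. The space $\mathfrak A$ is preserved by transposition $A\mapsto A^\top$ and by multiplication by $L^\infty$ functions on either side.

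Let $\mathcal N(t,Y)\in(L^\infty)^{d'}$ be an analytic map of $t$ and of $Y$ in an open subset of $(L^\infty)^d$. We call it *regular* if its derivative $\mathcal N'$ in $Y$ is analytic with values in $\mathfrak A^{d'\times d}$. Sums and pointwise products of regular maps are regular, and so are their compositions with pointwise polynomial maps. Local parts obey the corresponding product and chain rules. For fixed $\eta\in(L^\infty)^d$, the map $\mathcal N'\eta$ is also regular, by the symmetry of second derivatives.

**Lemma 2.3.** *Let $F$ be admissible. The maps*

$$(t,m)\mapsto\partial_z^lf(\cdot,t,m(\cdot),m)\quad(l\ge0),\qquad (t,m,r)\mapsto F'(t,m)^\top r$$

*are regular. The local parts of their $m$-derivatives are $\partial_z^{l+1}f$ and $r\,\partial_z^2f$, evaluated at $z=m(x)$. Moreover, $F$ and $F'$ are bounded and holomorphic on a uniform complex neighborhood of each set $[0,T]\times\mathcal D_M$.*

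*Proof.* For a contour close to $[M^{-1},M]$,

$$F(t,m)=\frac1{2\pi i}\oint\frac{f(\cdot,t,z,m)}{z-m(\cdot)}\,dz .$$

The same formula applies to the kernels and to all their $z$-derivatives. So the substitution $z=m(x)$ preserves uniform bounded holomorphy. The chain rule now proves the claims about the first map and about $F,F'$. Next,

$$F'^\top r(y)=\partial_zf(y,t,m(y),m)\,r(y)+\int_\Omega\frac{\delta f}{\delta m}(x,t,m(x),m,y)\,r(x)\,dx .$$

Its $m$-derivative consists of multiplication by $r\,\partial_z^2f$, two kernels built from $\partial_z\frac{\delta f}{\delta m}$, and the kernel $\int\frac{\delta^2f}{\delta m^2}(x,t,m(x),m,y,y')\,r(x)\,dx$. The last one defines an element of $\mathfrak A$ because

$$\int_\Omega|x-y|^{-\gamma}|x-y'|^{-\gamma}dx\le C|y-y'|^{-\gamma}.$$

Indeed, one of the two distances is at least $|y-y'|/2$. ∎

### 2.3 Main unique identifiability results

Fix $p>n+2$. Let $\mathcal W$ consist of the functions in $C([0,T];L^2)\cap L^\infty(Q)$ that belong to $W^{2,1}_p(\Omega\times I')$ for every $I'\Subset(0,T)$. An *equilibrium* is a solution $(v,m)\in\mathcal W^2$ of (1.1) with $\inf m>0$. In this class no compatibility conditions are needed at $t=0$ or $t=T$.

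We always assume that $\mu\in\mathcal D$ and that $b:[0,T]\to C^2(\Sigma)^2$ is analytic. The space of inputs $\mathcal X$ is the closure of $C_c^\infty(\Sigma\times I)^2$ in $C^2(\Sigma\times[0,T])^2$. The next notion is the counterpart of those in [4] and [20, Definition 2.8].

**Definition 2.4.** An equilibrium $(v_0,m_0)$ for $g=0$ is *stable* if

$$\operatorname*{ess\,inf}_\Omega\big|2+m_0(T)\,G'(m_0(T))_{\rm loc}\big|>0\tag{2.2}$$

and the only solution in $\mathcal W^2$ of the following system is zero:

$$
\begin{cases}
-\partial_t\dot v-\Delta\dot v+\nabla v_0\cdot\nabla\dot v=F'(t,m_0(t))\rho&\text{in }Q,\\
\partial_t\rho-\Delta\rho-\nabla\cdot(\rho\nabla v_0+m_0\nabla\dot v)=0&\text{in }Q,\\
\dot v=\rho=0&\text{on }\Sigma\times(0,T),\\
\dot v(T)=G'(m_0(T))\rho(T),\quad\rho(0)=0&\text{in }\Omega.
\end{cases}\tag{2.3}
$$

Condition (2.2) is automatic if $G$ is purely nonlocal. If $F$ and $G$ are monotone, every equilibrium is stable (Remark 3.2). Near a stable equilibrium, the map $\mathcal C$ in (1.2) is well defined and analytic for small $g\in\mathcal X$ (Theorem 3.1).

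**Theorem 2.5.** *For $i=1,2$, let $F_i,G_i$ be admissible. Let $(v_{0,i},m_{0,i})$ be a stable equilibrium of the game $(F_i,G_i,\mu_i)$ with boundary values $b$. Suppose that $\mathcal C_1(g)=\mathcal C_2(g)$ for all $g\in C_c^\infty(\Sigma\times I)^2$ of small $C^2$ norm. Then*

$$(v_{0,1},m_{0,1})=(v_{0,2},m_{0,2})\ \text{ in }Q,\qquad\mu_1=\mu_2,$$

*and, for all $t\in[0,T]$ and all $m\in\mathcal D$,*

$$F_1(\cdot,t,m)=F_2(\cdot,t,m),\qquad G_1(\cdot,m)=G_2(\cdot,m)\qquad\text{a.e. in }\Omega.$$

**Theorem 2.6.** *(a) Consider two games with admissible costs and with stable equilibria having boundary values $b$. Assume that*

$$f_i(x,t,z,m)=f_0(x,t,z)+\mathcal F_i(x,t,m),\qquad i=1,2,\tag{2.4}$$

*with a common local term $f_0$. Let $k\ge0$, and suppose that $D^j\mathcal C_1(0)=D^j\mathcal C_2(0)$ for $0\le j\le2k+1$. Then the two equilibria coincide. Denoting them by $(v_0,m_0)$, we have for $0\le j\le k$ and $0<t<T$*

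$$D_m^jF_1(t,m_0(t))=D_m^jF_2(t,m_0(t)),\qquad D^jG_1(m_0(T))=D^jG_2(m_0(T)).$$

*(b) For every $k\ge1$ and all $\Omega,T,I$, there are two games with time-independent, purely nonlocal polynomial costs and the common stable stationary state $(0,1)$ such that*

$$D^j\mathcal C_1(0)=D^j\mathcal C_2(0)\quad(0\le j\le2k),$$

*but $D^kF_1(1)\ne D^kF_2(1)$ and $D^kG_1(1)\ne D^kG_2(1)$. For $k=1$ both games are monotone.*

**Remark 2.7.** Let $m_0$ be any smooth positive function on $\overline\Omega$, and put $v_0=-\log m_0$. Adding suitable functions of $x$ to any time-independent monotone admissible costs makes $(v_0,m_0)$ a stable stationary state. So the boundary values alone do not determine the state.

## 3 Well-posedness of the forward problems

Set $\phi=e^{-v/2}$ and $\psi=me^{v/2}$, so that $m=\phi\psi$. With $U=(\phi,\psi)$ and $J=\operatorname{diag}(-1,1)$, system (1.1) becomes

$$
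J\partial_tU-\Delta U+\tfrac12F(t,\phi\psi)\,U=0,\qquad
\big(\log\phi+\tfrac12G(\phi\psi)\big)\big|_{t=T}=0,\qquad \phi\psi|_{t=0}=\mu.\tag{3.1}
$$

Let $U_0$ correspond to $(v_0,m_0)$. From now on the input is defined by $U=U_0+g$ on $\Sigma$. This changes the old input by an analytic local diffeomorphism of $\mathcal X$ that fixes $0$ and depends only on $b$. The normal derivatives change by an invertible matrix depending only on the boundary values. So agreement of the data of two games, to any given order, is unaffected.

For pairs $u=(u^-,u^+)$ and $Z=(Z^-,Z^+)$, write $[u,Z]=u^+Z^-+u^-Z^+$. The linearization of (3.1) at $U$ is

$$
\mathcal Lu=\Big(J\partial_tu-\Delta u+\tfrac12Fu+\tfrac12(F'\rho)U,\ \ \big(\tfrac{u^-}{\phi}+\tfrac12G'\rho\big)\big|_{t=T},\ \ \rho|_{t=0}\Big),\qquad\rho=[U,u].
$$

It corresponds to (2.3) through $\dot v=-2u^-/\phi$. We define $\mathcal L^\top Z$ by the same formula, with $F'^\top$ and $G'^\top$ in place of $F'$ and $G'$, and with $r=[U,Z]$ in place of $\rho$.

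Let $u,Z\in\mathcal W^2$ have lateral values in $\mathcal X$. Suppose that $\mathcal Lu=(S,\alpha,0)$ and $\mathcal L^\top Z=(0,\zeta,0)$, with $S$ bounded. Put

$$\varpi(t)=\int_\Omega(u^+Z^--u^-Z^+)\,dx=\int_\Omega\frac{\rho Z^--ru^-}{\phi}\,dx .$$

When we differentiate, the terms containing $F$ cancel, and so do $\langle F'\rho,r\rangle$ and $\langle\rho,F'^\top r\rangle$. Hence

$$\varpi'=\int_\Omega[S,Z]+\int_\Sigma\big([\partial_\nu u,Z]-[u,\partial_\nu Z]\big).\tag{3.2}$$

The second expression for $\varpi$ gives its values at $0$ and $T$, and we obtain

$$
\langle\zeta,\rho(T)\rangle-\langle\alpha,r(T)\rangle=\int_Q[S,Z]+\int_{\Sigma\times I}\big([\partial_\nu u,Z]-[u,\partial_\nu Z]\big).\tag{3.3}
$$

Let $X$ be the Banach algebra of functions in $C([0,T];L^2)$ that are bounded and continuous on $\overline\Omega\times(0,T)$, with the supremum norm. Let $\mathcal Y=L^\infty(Q)^2\times L^\infty\times L^\infty$. For $y=(S,y^-,y^+)\in\mathcal Y$, let $u=\mathcal Hy$ solve the two decoupled heat problems

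$$J\partial_tu-\Delta u=S,\qquad u|_\Sigma=0,\qquad u^-(T)=y^-,\qquad u^+(0)=y^+.$$

The maximum principle and the $L^p$ theory [17, Chapter IV] give the following facts.

- $\mathcal H$ is bounded into $X^2$.
- $u^+$ is bounded in $W_p^{2,1}$ away from $t=0$, and $u^-$ is bounded in $W_p^{2,1}$ away from $t=T$.
- If $y^\pm=0$, then $u$ is bounded in $W_p^{2,1}(Q)^2$.

Since $p>n+2$, functions in $W_p^{2,1}$ and their spatial gradients are Hölder continuous. In particular, $W^{2,1}_p$ embeds compactly into the continuous functions.

**Theorem 3.1.** *Let $F,G$ be admissible and let $U_0$ be stable. For $g$ in a ball about $0$ in $\mathcal X$, the following hold.*

*(a) Problem (3.1) with boundary values $U_0+g$ has a unique solution $U(g)$ close to $U_0$ in $X^2$. The map $g\mapsto U(g)$ is analytic into $X^2$, and into $W^{2,1}_p(\Omega\times I')^2$ for each $I'\Subset(0,T)$.*

*(b) The operators $\mathcal L\mathcal H$ and $\mathcal L^\top\mathcal H$, taken at $U(g)$, are isomorphisms of $\mathcal Y$ that depend analytically on $g$.*

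*Proof.* First take $g=0$. The maps $S\mapsto\mathcal H(S,0,0)$, $y\mapsto u^+(T)$ and $y\mapsto u^-(0)$ are compact in the supremum norm. So, up to a compact operator, $\mathcal L\mathcal H$ is triangular in $(S,y^-,y^+)$, with diagonal entries

$$\mathrm{Id},\qquad \phi(T)^{-1}+\tfrac12G'\psi(T),\qquad\phi(0).$$

The middle entry has the form $a(1+K)$, where $1/a\in L^\infty$ by (2.2) and $K$ is a weakly singular integral operator. For large finite $q$, the operator $K$ is compact from $L^\infty$ to $L^q$ and bounded from $L^q$ to $L^\infty$. Thus $K^2$ is compact on $L^\infty$, and $1+K$ is Fredholm of index zero. Hence $\mathcal L\mathcal H$ is Fredholm of index zero, and likewise $\mathcal L^\top\mathcal H$.

Stability says that $\mathcal L\mathcal H$ is injective, so it is invertible. If $\mathcal L^\top Z=0$ and $Z|_\Sigma=0$, then (3.3) gives $\int_Q[S,Z]=0$ for every bounded $S$. So $\mathcal L^\top\mathcal H$ is invertible too.

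Let $\tilde g\in C^2(\overline Q)^2$ be a bounded linear extension of $g$, and write $U=U_0+\tilde g+\mathcal Hy$. Let $\mathscr L(g,y)\in\mathcal Y$ consist of the three left sides of (3.1), with $\mu$ subtracted from the last. By Lemma 2.3, $\mathscr L$ is analytic near $(0,0)$, and $\partial_y\mathscr L(0,0)=\mathcal L\mathcal H$. The analytic implicit function theorem gives (a). For uniqueness, note that a solution close to $U_0$ in $X^2$ has small $y$, by the equation. Part (b) follows by shrinking the ball. ∎

**Remark 3.2.** Suppose that $\langle F'\rho,\rho\rangle\ge0$ and $\langle G'\rho,\rho\rangle\ge0$ for all $\rho$ along an equilibrium. Testing on weakly null sequences gives $G'_{\rm loc}\ge0$, so (2.2) holds. A solution of (2.3) satisfies the Lasry–Lions identity

$$\frac d{dt}\langle\dot v,\rho\rangle=-\langle F'\rho,\rho\rangle-\int_\Omega m_0|\nabla\dot v|^2 .$$

Integration gives $\dot v=0$, and then $F'\rho=0$. So $u^-=0$, and $u^+$ solves a heat equation with bounded potential and zero data. The equilibrium is therefore stable.

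## 4 High order linearization

In this section $J$ is any $d\times d$ diagonal matrix with entries $\pm1$, and $I'\Subset(0,T)$ is an open interval.

### 4.1 Analyticity in time

**Lemma 4.1.** *Let $Y\in W_p^{2,1}(\Omega\times I')^d$ solve*

$$J\partial_tY-\Delta Y+\mathcal N(t,Y(t))=0,$$

*where $\mathcal N$ is analytic into $(L^\infty)^d$ near the graph of $Y$ in $\mathbb R\times(L^\infty)^d$. Suppose that $t\mapsto Y(t)|_\Sigma\in C^2(\Sigma)^d$ is analytic. Then $t\mapsto Y(t)\in C(\overline\Omega)^d$ is analytic on $I'$.*

*Proof.* We use the parameter trick of [1]. After subtracting an analytic extension of the boundary values, we may assume that $Y|_\Sigma=0$. Fix $I_\delta=(t_0-\delta,t_0+\delta)\Subset I'$ and $\chi\in C_c^\infty(I_\delta)$ with $\chi(t_0)=1$.

Let $\mathbb E$ consist of those $y\in W_p^{2,1}(\Omega\times I_\delta)^d$ that vanish on $\Sigma$, whose components with $J=1$ vanish at $t_0-\delta$, and whose other components vanish at $t_0+\delta$. Put

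$$\Psi(\varepsilon,y)=J\partial_t(Y+y)-(1+\varepsilon\chi')\big(\Delta(Y+y)-\mathcal N(t+\varepsilon\chi,Y+y)\big).$$

The graph of $Y$ over $\overline{I_\delta}$ is compact. Hence $\Psi$ is analytic from a neighborhood of $0$ in $\mathbb R\times\mathbb E$ into $L^p(\Omega\times I_\delta)^d$.

The derivative $\partial_y\Psi(0,0)=J\partial_t-\Delta+\mathcal N'$ is a compact perturbation of an isomorphism. By the maximum principle, an element of its kernel satisfies $\sup|y|\le C\delta\sup|y|$, with $C$ independent of small $\delta$. So the derivative is invertible for small $\delta$.

The function $y_\varepsilon(t)=Y(t+\varepsilon\chi(t))-Y(t)$ tends to zero in $\mathbb E$ as $\varepsilon\to0$, and $\Psi(\varepsilon,y_\varepsilon)=0$. By the implicit function theorem it is analytic in $\varepsilon$. Evaluating at $t=t_0$ proves the lemma. ∎

### 4.2 Probing in complex time

The next theorem replaces the construction of exponentially growing solutions. It makes no assumption on how the solutions are selected at the ends of the time interval.

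**Theorem 4.2.** *Let $B:I'\to\mathfrak A^{d\times d}$ and $A:I'\to\mathfrak A^{1\times d}$ be analytic. Let $e,\ell\in\mathbb R^d$, with $Je=\sigma e$ and $\sigma=\pm1$. Let $h\mapsto u_h$ be a linear map from $C_c^\infty(\Sigma\times I')$ to $W_p^{2,1}(\Omega\times I')^d$, bounded for the $C^2$ norm, such that*

$$J\partial_tu_h-\Delta u_h+B(t)u_h=0,\qquad u_h|_\Sigma=he .$$

*Suppose that for every $h$ the function $w=\ell\cdot u_h$ satisfies*

$$\sigma\partial_tw-\Delta w+A(t)u_h=0,\qquad w|_\Sigma=\partial_\nu w|_\Sigma=0.\tag{4.1}$$

*Then $A(t)_{\rm loc}\,e=0$ for all $t\in I'$.*

*Proof.* After translating and possibly reversing time, we may assume that $\sigma=1$ and prove the claim at $t=0$. The condition $w|_\Sigma=0$ gives $\ell\cdot e=0$. By linearity we may allow complex $h$.

Choose $\delta>0$ so that $[-2\delta,2\delta]\subset I'$, and so that $A,B$ are bounded and holomorphic on the square $\mathbb S=\{|\operatorname{Re}t|<\delta,\ |\operatorname{Im}t|<\delta\}$. Let $\chi\in C_c^\infty(-2\delta,2\delta)$ equal $1$ on $[-\delta,\delta]$. Below, $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the Hermitian product of $L^2$.

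*Step 1: continuation to $\mathbb S$.* Let $P$ be a polynomial in $t$ with coefficients in $C^\infty(\overline\Omega;\mathbb C)$, and let $u=u_h$ with $h=\chi P|_\Sigma$. On $(-\delta,\delta)$ the function $y=u-Pe$ vanishes on $\Sigma$ and solves

$$y'=J(\Delta y-By-S),\qquad S=(\partial_tP-\Delta P)e+B(Pe).\tag{4.2}$$

The operator $J\Delta$ is self-adjoint on the domain $(H^2\cap H_0^1)^d$, so $e^{isJ\Delta}$ is a unitary group. By Lemma 4.1, $y$ is analytic into $(L^2)^d$. By (4.2), it is also analytic into this domain.

For real $|t|,|s|<\delta$, define $y(t,s)$ by

$$\partial_sy=iJ\big(\Delta y-B(t+is)y-S(t+is)\big),\qquad y(t,0)=y(t).$$

The coefficients are smooth and the initial value lies in the domain, so this is a classical solution [23, Chapter 6, Theorem 1.5]. By Duhamel's formula it is continuously differentiable in $t$. Both $\partial_ty$ and $-i\partial_sy$ are mild solutions of

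$$\partial_sq=iJ(\Delta q-Bq-B'y-S'),\qquad q|_{s=0}=y'(t),$$

where primes denote derivatives in complex time. Hence they are equal, which is the Cauchy–Riemann equation.

Thus $y$ extends holomorphically to $\mathbb S$ with values in $(L^2)^d$, and then, by (4.2), with values in $(H^2)^d$. The same holds for $u$. By the identity theorem, all of (4.1) holds on $\mathbb S$. Gronwall's inequality gives

$$\|y(is)\|\le C\Big(\|y(0)\|+\int_0^s\|S(is')\|\,ds'\Big),\qquad0\le s<\delta,\tag{4.3}$$

with $C$ independent of $P$.

*Step 2: a wave packet on the imaginary axis.* Let $\overline\Omega\subset\{|x|<R\}$. Fix a unit vector $\omega$ and a real $a\in C_c^\infty(\{-3R<x\cdot\omega<-R\})$. For large $\tau$ set

$$\Theta_\tau(x,s)=e^{i(\tau\omega\cdot x-\tau^2s)}a(x-2\tau s\omega),\qquad0\le s\le s_\tau:=2R/\tau .$$

This function vanishes on $\overline\Omega$ for $s$ near $0$ and near $s_\tau$. It satisfies

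$$(-i\partial_s-\Delta)\Theta_\tau=-e^{i(\tau\omega\cdot x-\tau^2s)}(\Delta a)(x-2\tau s\omega),\tag{4.4}$$

and the right side is bounded uniformly in $\tau$.

Fix $\tau$ and consider the compact set $\Gamma=[-2\delta,2\delta]\cup i[0,s_\tau]$. Define $\widehat\Theta:\Gamma\to C^2(\overline\Omega)$ to be $0$ on the real segment and $\Theta_\tau(\cdot,s)$ at $t=is$. It vanishes near the junction of the two segments. On the vertical segment we read $\partial_t$ as $-i\partial_s$.

The set $\Gamma$ has empty interior and connected complement. By Mergelyan's theorem [25, Theorem 20.5], every continuous scalar function on $\Gamma$ is a uniform limit of polynomials. By a partition of unity, $\partial_t^2\widehat\Theta$ is a uniform limit of finite sums of such functions times elements of $C^\infty(\overline\Omega)$. We approximate it by polynomials and integrate twice from $0$. This gives polynomials $P_j$ with

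$$\partial_t^lP_j\to\partial_t^l\widehat\Theta\quad\text{in }C(\Gamma;C^2(\overline\Omega)),\qquad l=0,1,2.$$

The actual inputs $\chi P_j|_\Sigma$ tend to zero in $C^2$, so $y(0)\to0$. By (4.4), $\limsup_j\sup_{s\le s_\tau}\|S(is)\|$ is bounded independently of $\tau$. We apply (4.3) and choose $j=j(\tau)$ large. The corresponding solution satisfies

$$\|u(is)-\Theta_\tau(s)e\|\le C/\tau,\qquad\|w(is)\|\le C/\tau\qquad(0\le s\le s_\tau).\tag{4.5}$$

The second bound follows from the first because $\ell\cdot e=0$.

*Step 3: the limit $\tau\to\infty$.* Pair (4.1) at $t=is$ with $\Theta_\tau$ and integrate by parts over $\Omega\times(0,s_\tau)$. There are no boundary terms. By (4.4) and (4.5),

$$\int_0^{s_\tau}\big(A(is)u(is),\Theta_\tau\big)ds=-\int_0^{s_\tau}\big(w(is),(-i\partial_s-\Delta)\Theta_\tau\big)ds=O(\tau^{-2}).$$

Replacing $A(is)$ by $A(0)$ and $u$ by $\Theta_\tau e$ changes the left side by $O(\tau^{-2})$. Write $A(0)e=c+K$, where $c$ is the local part. Put $l=2\tau s$ and $a_l=a(\cdot-l\omega)$. Then

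$$\int_0^{4R}\!\!\int_\Omega c\,a_l^2\,dx\,dl+\int_0^{4R}\big(K(e^{i\tau\omega\cdot x}a_l),e^{i\tau\omega\cdot x}a_l\big)\,dl=O(\tau^{-1}).$$

The operator $K$ is compact and $e^{i\tau\omega\cdot x}a_l\rightharpoonup0$. So the second term tends to zero by dominated convergence. Extending $c$ by zero, we obtain

$$\int_{\mathbb R^n}a(x)^2\int_{\mathbb R}c(x+l\omega)\,dl\,dx=0 .$$

Since $a$ is arbitrary, $c$ integrates to zero on almost every line of direction $\omega$. Its Fourier transform therefore vanishes on $\omega^\perp$. As $n\ge2$ and $\omega$ is arbitrary, $c=0$. ∎

### 4.3 High order linearized systems

For a map $W$ that is analytic near $0\in\mathcal X$, we write $W=O(g^N)$ if its derivatives of order less than $N$ vanish at $0$. This is equivalent to $\|W(g)\|\le C\|g\|^N$ near $0$. Since it concerns only Taylor coefficients, it can be checked along a dense set of directions, at each fixed time, or against test functions.

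Let $g\mapsto Y(g)\in W_p^{2,1}(\Omega\times I')^d$ be analytic near $0$ and satisfy

$$J\partial_tY-\Delta Y+\mathcal N(t,Y)=0\ \text{ in }\Omega\times I',\qquad Y=\beta+Eg\ \text{ on }\Sigma\times I'.\tag{4.6}$$

Here $\mathcal N$ is regular near the graph of $Y(0)$ over $\overline{I'}$, the function $\beta$ is analytic in $t$ with values in $C^2(\Sigma)^d$, and $E$ is a constant $d\times2$ matrix.

For smooth $g$, expand $Y(\varepsilon g)=\sum_j\varepsilon^jY_j$. Each finite vector $(Y_0,\dots,Y_L)$ solves a system of the type in Lemma 4.1. Hence:

$$\text{each }Y_j\text{ is analytic in }t\text{ on every open interval where }g\text{ is polynomial in }t.\tag{4.7}$$

**Corollary 4.3.** *Suppose that $Y(g)$ is defined on $Q$ and has the above properties for every $I'\Subset(0,T)$. Let $\ell\in\mathbb R^d$. If $\ell\cdot Y=O(g^N)$ on $\Omega\times I$, then $\ell\cdot Y=O(g^N)$ on $Q$.*

*Proof.* Let $g$ be smooth and supported in $\Sigma\times[t_-,t_+]$, with $[t_-,t_+]\subset I$. For $j<N$, the function $\ell\cdot Y_j$ vanishes on $I$. By (4.7) it is analytic on $(0,t_-)$ and on $(t_+,T)$, and both intervals meet $I$. ∎

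**Theorem 4.4.** *Assume (4.6) with $I'\subset I$. Let $e$ be a column of $E$ with $Je=\sigma e$, $\sigma=\pm1$. Let $w=\ell\cdot Y$, where $\ell\in\mathbb R^d$ may be zero, and let $\mathcal R$ be a scalar regular map near the same graph. Suppose that on the time interval $I'$ the three quantities*

$$\sigma\partial_tw-\Delta w+\mathcal R(t,Y),\qquad w|_\Sigma,\qquad\partial_\nu w|_\Sigma$$

*are $O(g^{N+1})$. Then $\mathcal R'(t,Y)_{\rm loc}\,e=O(g^N)$ for every $t\in I'$.*

*Proof.* Fix $t_0\in I'$ and $0\le L<N$. Let $g\in C_c^\infty(\Sigma\times I)^2$ be polynomial in $t$ near $t_0$. Such inputs are dense in $\mathcal X$. Indeed, replacing a smooth input by its second order Taylor polynomial at $t_0$, with a cutoff of width $\delta$, changes it by $O(\delta)$ in $C^2$.

Let $B_j(t)$ and $A_j(t)$ be the coefficients of $\varepsilon^j$ in $\mathcal N'(t,Y(\varepsilon g))$ and $\mathcal R'(t,Y(\varepsilon g))$. By (4.7) and regularity, they are analytic near $t_0$, with entries in $\mathfrak A$.

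For a scalar $h$ supported near $t_0$, let $\hat h$ be the input that has $h$ in the slot of the column $e$ and zero in the other slot. Expand $DY(\varepsilon g)\hat h=\sum_j\varepsilon^ju_j$. Then

$$J\partial_tu_j-\Delta u_j+\sum_{i\le j}B_{j-i}u_i=0,\qquad u_0|_\Sigma=he,\qquad u_j|_\Sigma=0\quad(j\ge1).$$

The function $w_L=\ell\cdot u_L$ comes from a derivative of order $L+1\le N$ at $g=0$. By hypothesis it has zero Cauchy data and satisfies

$$\sigma\partial_tw_L-\Delta w_L+\sum_{i\le L}A_{L-i}u_i=0 .$$

Apply Theorem 4.2 near $t_0$ to the vector $(u_0,\dots,u_L)$, with $(e,0,\dots,0)$ in place of $e$. It gives $A_L(t_0)_{\rm loc}\,e=0$. This expression is continuous in $g\in\mathcal X$, so it vanishes for all $g$. ∎

## 5 Recovery of the equilibria

### 5.1 Unique continuation principle

Theorem 4.4 will reduce our nonlocal equations to pointwise differential inequalities. For these, unique continuation is standard; compare [12] and [20, Theorem 6.1]. We include the short proof of the version we need.

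**Lemma 5.1.** *Let $g\mapsto W(g)\in W_p^{2,1}(\Omega\times I')^d$ be analytic near $0$, with Cauchy data $O(g^N)$ on $\Sigma\times I'$. Suppose that for small $g$*

$$|J\partial_tW-\Delta W|\le C|W|+C\|g\|^N\quad\text{a.e. in }\Omega\times I'.$$

*Then $W=O(g^N)$.*

*Proof.* Suppose inductively that $W=O(g^j)$ with $0\le j<N$. Then $V=\lim_{\varepsilon\to0}\varepsilon^{-j}W(\varepsilon g)$ has zero Cauchy data and satisfies $|J\partial_tV-\Delta V|\le C|V|$. We must show that $V=0$.

Let $\overline\Omega\subset\{|x|<R\}$, fix $t_0\in I'$, and put $\varphi=\frac12(x_1+2R)^2-\kappa(t-t_0)^2$. The symmetric and antisymmetric parts of $e^{s\varphi}(\pm\partial_t-\Delta)e^{-s\varphi}$ are

$$-\Delta-s^2|\nabla\varphi|^2\mp s\,\partial_t\varphi\qquad\text{and}\qquad\pm\partial_t+2s\nabla\varphi\cdot\nabla+s .$$

Their commutator is $-4s\partial_{x_1}^2+4s^3(x_1+2R)^2-2\kappa s$. So, for $w\in W_2^{2,1}$ with compact support in $\{|x|<R\}\times\mathbb R$,

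$$(4R^2s^3-2\kappa s)\|e^{s\varphi}w\|_{L^2}^2\le\|e^{s\varphi}(\pm\partial_t-\Delta)w\|_{L^2}^2 .$$

Take $\chi\in C_c^\infty(I')$ equal to $1$ near $t_0$. Choose $\kappa$ so large that $\varphi\le0$ on $\Omega\times\operatorname{supp}\chi'$. Apply the estimate to the components of $\chi V$, extended by zero, and absorb the term $C|V|$. It follows that $\|e^{s\varphi}\chi V\|_{L^2}$ stays bounded as $s\to\infty$. Since $\varphi\ge R^2/4$ for $t$ near $t_0$, we get $V=0$ there. ∎

### 5.2 The perturbed equilibria coincide

Let $U_i(g)=(\phi_i,\psi_i)$ be the solutions of the two games, and let $m_i=\phi_i\psi_i$.

**Theorem 5.2.** *Consider two games with admissible costs and with stable equilibria having boundary values $b$. Let $N\ge1$, and assume one of the following:*

*(A) (2.4) holds and $\mathcal C_1-\mathcal C_2=O(g^{N+1})$;*

*(B) $\mathcal C_1=\mathcal C_2$ near $0$.*

*Then $U_1-U_2=O(g^N)$ in $X^2$.*

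*Proof.* The vector $Y=(\phi_1,\psi_1,\phi_2,\psi_2)$ satisfies (4.6), with $J=\operatorname{diag}(-1,1,-1,1)$. The columns of $E$ are $e_-=(1,0,1,0)$ and $e_+=(0,1,0,1)$. Apply Theorem 4.4 with $e=e_+$ and

$$w=\psi_1-\psi_2,\qquad\mathcal R=\tfrac12F_1(t,\phi_1\psi_1)\psi_1-\tfrac12F_2(t,\phi_2\psi_2)\psi_2 .$$

With $P_i=\partial_z(zf_i)$, the result is that for $t\in I$

$$P_1(x,t,m_1(x,t),m_1(t))-P_2(x,t,m_2(x,t),m_2(t))=O(g^N).\tag{5.1}$$

We claim that, a.e. in $\Omega\times I$,

$$|F_1(x,t,m_1(t))-F_2(x,t,m_2(t))|\le C|m_1(x,t)-m_2(x,t)|+C\|g\|^N.\tag{5.2}$$

In case (A) we have $P_i=f_i+z\,\partial_zf_0$. The last term is common to both games and is locally Lipschitz in $z$, uniformly in $(x,t)$. So (5.2) follows from (5.1).

In case (B), define for $j,l\ge0$

$$\mathcal R_{jl}=\partial_\xi^j\partial_\eta^l\Big[P_1\big(x,t,(\phi_1+\xi)(\psi_1+\eta),m_1\big)-P_2\big(x,t,(\phi_2+\xi)(\psi_2+\eta),m_2\big)\Big]_{\xi=\eta=0}.$$

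The scalars $\xi,\eta$ enter only the local argument. By Lemma 2.3 these are regular maps of $(t,Y)$, and

$$(\mathcal R_{jl}')_{\rm loc}\,e_-=\mathcal R_{j+1,l},\qquad(\mathcal R_{jl}')_{\rm loc}\,e_+=\mathcal R_{j,l+1}.$$

In case (B), (5.1) holds for every $N$. Thus $\mathcal R_{00}(t,Y(g))$ vanishes to infinite order at $g=0$. By Theorem 4.4 with $\ell=0$ and induction, so does every $\mathcal R_{jl}(t,Y(g))$. All these maps are analytic on one fixed ball of inputs, so they vanish on that ball.

Fix $g$ and $t\in I$, and take $x$ outside a null set. The functions $p_i(z)=P_i(x,t,z,m_i(t))$ are analytic on $(0,\infty)$. We have shown that

$$p_1\big((\phi_1+\xi)(\psi_1+\eta)\big)=p_2\big((\phi_2+\xi)(\psi_2+\eta)\big)\quad\text{for small }\xi,\eta .\tag{5.3}$$

This implies $p_1=p_2$, as follows. If $p_1$ is constant, then $p_2$ is the same constant. Otherwise, compare the gradients of the two sides of (5.3) on the dense set where $p_1'\ne0$. This gives

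$$(\psi_1+\eta)(\phi_2+\xi)=(\psi_2+\eta)(\phi_1+\xi).$$

So $\phi_1=\phi_2$ and $\psi_1=\psi_2$ at $(x,t)$, and (5.3) again gives $p_1=p_2$.

We integrate in $z$ and use condition 3 of Definition 2.2 to obtain

$$f_1(x,t,z,m_1(t))=f_2(x,t,z,m_2(t))\qquad\text{for all }z>0 .$$

The left side of (5.2) therefore equals $|f_1(x,t,m_1(x,t),m_1(t))-f_1(x,t,m_2(x,t),m_1(t))|$. This proves (5.2) in case (B).

In both cases $W=U_1-U_2$ satisfies

$$J\partial_tW-\Delta W=-\tfrac12F_1(t,m_1)W-\tfrac12\big(F_1(t,m_1)-F_2(t,m_2)\big)U_2,\tag{5.4}$$

where now $J=\operatorname{diag}(-1,1)$. By (5.2) and Lemma 5.1, $W=O(g^N)$ on $\Omega\times I$. Corollary 4.3 extends this to $Q$. Continuity in $L^2$ extends it to $t=0$ and $t=T$. ∎

## 6 Recovery of the costs

### 6.1 The attained densities form a set of uniqueness

Theorem 5.2 identifies the costs only on densities produced by the experiment. By Theorem 2.1, the first variations of these densities need not be dense. The following result, which concerns a single game, replaces Runge approximation.

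**Theorem 6.1.** *Let $F,G$ be admissible, let $U_0$ be stable, and let $m_g$ be the density of $U(g)$. Let $t_1\in I\cup\{T\}$, and let $\Phi:\mathcal D\to L^\infty$ be regular. For $N\ge1$,*

$$\Phi(m_g(t_1))=O(g^{N+2})\quad\text{implies}\quad\Phi'(m_g(t_1))=O(g^N).\tag{6.1}$$

*Consequently, if $\Phi(m_g(t_1))=O(g^{2k+1})$, then $D^j\Phi(m_0(t_1))=0$ for $0\le j\le k$.*

*Proof.* Fix $\eta\in L^\infty$ and put $\zeta(g)=\Phi'(m_g(t_1))^\top\eta$. This is analytic in $g$ with values in $L^\infty$. To prove (6.1), it suffices to show that $\zeta=O(g^N)$.

*Step 1: an adjoint solution.* All operators below are taken at $U(g)=(\phi,\psi)$. If $t_1=T$, let $Z$ solve

$$\mathcal L^\top Z=(0,\zeta,0),\qquad Z|_\Sigma=0 .$$

If $t_1\in I$, use the Dirichlet heat semigroup to define

$$Z_\sharp(t)=\Big(\mathbf 1_{t<t_1}\,e^{(t_1-t)\Delta}\big(\phi(t_1)\zeta\big),\ \ \mathbf 1_{t>t_1}\,e^{(t-t_1)\Delta}\big(\psi(t_1)\zeta\big)\Big).$$

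Then $\mathcal L^\top Z_\sharp$, computed for $t\ne t_1$, belongs to $\mathcal Y$. Put

$$Z=Z_\sharp-\mathcal H(\mathcal L^\top\mathcal H)^{-1}\mathcal L^\top Z_\sharp .$$

This function vanishes on $\Sigma$, solves $\mathcal L^\top Z=0$ away from $t_1$, and has the jump

$$Z(t_1+)-Z(t_1-)=\big(-\phi(t_1)\zeta,\ \psi(t_1)\zeta\big)\quad\text{in }(L^2)^2.\tag{6.2}$$

In both cases Theorem 3.1 shows that $Z$ is analytic in $g$, in the supremum norm and in $W_p^{2,1}$ away from $t=0,t_1,T$.

Let $I'\Subset I\setminus\{t_1\}$ and $h\in C_c^\infty(\Sigma\times I')^2$. Put $u=DU(g)h$ and $\rho=[U,u]$, so that $\mathcal Lu=0$ and $u|_\Sigma=h$. Then

$$\langle\zeta,\rho(t_1)\rangle=-\int_{\Sigma\times I'}[h,\partial_\nu Z].\tag{6.3}$$

For $t_1=T$ this is (3.3). For $t_1\in I$, integrate (3.2) on both sides of $t_1$. We have $\varpi(0)=\varpi(T)=0$, and by (6.2) the jump of $\varpi$ at $t_1$ is $-\langle\zeta,\rho(t_1)\rangle$.

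The left side of (6.3) is the derivative of $\langle\eta,\Phi(m_g(t_1))\rangle$ in the direction $h$, so it is $O(g^{N+1})$. Since $h$ is arbitrary,

$$\partial_\nu Z=O(g^{N+1})\quad\text{on }\Sigma\times I'.\tag{6.4}$$

*Step 2: probing the adjoint solution.* On $I'$ we have

$$J\partial_tZ-\Delta Z+\tfrac12FZ+\tfrac12(F'^\top r)U=0,\qquad r=\psi Z^-+\phi Z^+.\tag{6.5}$$

By Lemma 2.3, the vector $Y=(\phi,\psi,Z^-,Z^+)$ satisfies (4.6). The columns of $E$ are $(1,0,0,0)$ and $e=(0,1,0,0)$. By (6.4), Theorem 4.4 applies with

$$w=Z^+,\qquad2\mathcal R=FZ^++\psi\,F'^\top r .$$

Lemma 2.3 gives the local part of the derivative in $\psi$:

$$
2\mathcal R'_{\rm loc}\,e=f_z\phi Z^++F'^\top r+\psi\big(f_{zz}\,r\,\phi+f_zZ^-\big)=F'^\top r+(f_z+m_gf_{zz})\,r .
$$

Therefore

$$F'^\top r=-(f_z+m_gf_{zz})\,r+O(g^N)\quad\text{on }\Omega\times I'.$$

Substituting this into (6.5) removes the integral term and yields

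$$|J\partial_tZ-\Delta Z|\le C|Z|+C\|g\|^N .$$

By Lemma 5.1, $Z(t)=O(g^N)$ for every $t\in I\setminus\{t_1\}$.

*Step 3: conclusion.* If $t_1\in I$, the Taylor coefficients of $Z$ of order less than $N$ vanish on both sides of $t_1$. Then (6.2) gives $\zeta=O(g^N)$.

If $t_1=T$, Corollary 4.3 and continuity in $L^2$ give $Z(T)=O(g^N)$. The terminal condition $\zeta=(Z^-/\phi+\frac12G'^\top r)|_{t=T}$ again gives $\zeta=O(g^N)$. This proves (6.1).

Finally, for $\eta_1,\dots,\eta_j\in L^\infty$, the map $m\mapsto D^j\Phi(m)(\eta_1,\dots,\eta_j)$ is regular. Starting from $\Phi(m_g(t_1))=O(g^{2k+1})$, repeated use of (6.1) gives

$$D^j\Phi(m_g(t_1))(\eta_1,\dots,\eta_j)=O(g^{2k+1-2j}),\qquad0\le j\le k.$$

Setting $g=0$ completes the proof. ∎

### 6.2 Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.6(a).* By Theorem 5.2(A) with $N=2k+1$,

$$U_1-U_2=O(g^{2k+1}).\tag{6.6}$$

In particular, the two reference equilibria and the two initial densities coincide. Let $m_g$ be the density of the first game. From (6.6), (5.4) and the terminal conditions we obtain

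$$(F_1-F_2)(t,m_g(t))=O(g^{2k+1})\quad(t\in I),\qquad(G_1-G_2)(m_g(T))=O(g^{2k+1}).$$

Apply Theorem 6.1 to the first game, with $\Phi=(F_1-F_2)(t,\cdot)$ for each $t\in I$, and with $\Phi=G_1-G_2$. For $0\le j\le k$ it gives

$$D_m^j(F_1-F_2)(t,m_0(t))=0\quad(t\in I),\qquad D^j(G_1-G_2)(m_0(T))=0.\tag{6.7}$$

By Lemma 4.1, $t\mapsto m_0(t)$ is analytic on $(0,T)$. So the first identity holds for all $t\in(0,T)$. ∎

*Proof of Theorem 2.5.* By density, $\mathcal C_1=\mathcal C_2$ near $0$ in $\mathcal X$. Theorem 5.2(B) gives (6.6) for every $k$. Hence the equilibria and the initial densities coincide. The passage from (6.6) to (6.7) did not use (2.4), so (6.7) holds for every $j$.

The costs are analytic on the connected open set $\mathcal D$. Therefore $G_1=G_2$ on $\mathcal D$, and $F_1(t,\cdot)=F_2(t,\cdot)$ on $\mathcal D$ for $t\in I$. Analyticity in $t$ extends the last identity to $[0,T]$. ∎

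*Proof of Theorem 2.6(b).* Take $\theta,K_F,K_G$ from Theorem 2.1. Let $b=(0,1)$ and $\mu=1$, and set

$$F_1(m)=K_F(m-1),\qquad F_2(m)=F_1(m)+\theta\,\langle\theta,m-1\rangle^k,$$

$$G_1(m)=K_G(m-1),\qquad G_2(m)=G_1(m)+\theta\,\langle\theta,m-1\rangle^k.$$

These costs are admissible, and their $k$-th derivatives at $m=1$ differ. Both games have the stationary state $(0,1)$, that is, $U_0=(1,1)$. The first derivatives of the costs at this state are symmetric and nonnegative, so it is stable for both games by Remark 3.2. For $k=1$ both games are monotone.

By Theorem 2.1, the first variations of the first game satisfy $\langle\theta,\rho(t)\rangle=0$. They therefore also solve the linearized system of the second game. By stability, the two games have the same first variations. Hence

$$c(t):=\langle\theta,m_2(t)-1\rangle=O(g^2)\quad\text{in }C([0,T]).$$

Let $\mathscr L$ be the map in the proof of Theorem 3.1 for the first game, and let $y_i(g)\in\mathcal Y$ represent $U_i(g)$. Then

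$$\mathscr L(g,y_1)=0,\qquad\mathscr L(g,y_2)=-\tfrac12\big(c^k\theta\,U_2,\ c(T)^k\theta,\ 0\big)=O(g^{2k}).$$

Since $\partial_y\mathscr L(0,0)$ is invertible, $U_2-U_1=O(g^{2k})$.

Fix $g$, and let $u$ be the coefficient of $\varepsilon^{2k}$ in $(U_2-U_1)(\varepsilon g)$. Then $u|_\Sigma=0$ and

$$\mathcal Lu=\big(a(t)\theta\,(1,1),\ a(T)\theta,\ 0\big)$$

for some $a\in C([0,T])$. Here $\mathcal L=\mathcal L^\top$ is the linearization of the first game at $U_0$.

For $h\in\mathcal X$ let $Z=DU_1(0)h$. Then $\mathcal L^\top Z=0$ and $Z|_\Sigma=h$. By Theorem 2.1, $r=Z^-+Z^+$ is orthogonal to $\theta$ at all times. All interior terms in (3.3) therefore vanish, and

$$\int_{\Sigma\times I}[\partial_\nu u,h]=0\qquad\text{for all }h\in\mathcal X .$$

Thus $\partial_\nu u=0$ on $\Sigma\times I$, and $\mathcal C_1-\mathcal C_2=O(g^{2k+1})$. ∎
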